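# Fast oscillations in sparse integrate-and-fire networks: an exact theory in the limit of low firing rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the sparse inhibitory network of Brunel and Hakim can sustain fast global oscillations while its neurons fire as Poisson processes. We treat the spiking network itself, with fixed random connections, a hard threshold, Poisson drive and delayed postsynaptic potentials (PSPs) of finite size. The results hold in a low-rate limit: the delay $\delta$ is short compared with the membrane time $\tau$, the mean input is subthreshold, and the logarithm of the in-degree $C$ is proportional to $\tau/\delta$. For networks initialized by Poisson input, the activity obeys a closed delay equation. The error vanishes uniformly over all times in the infinite network, and over stretched-exponential times for any size $N\ge C(\tau/\delta)^2$. When excitatory and inhibitory PSPs have equal size and the threshold is small compared with the drive, the transition is solved in closed form. The stationary state, of rate $\nu_0$, undergoes a supercritical Hopf bifurcation at $C\nu_0\delta=\omega\tan(\omega/2)$, with period $2\pi\delta/\omega$, where $-2\cos\omega$ is the ratio of excitation to inhibition. As this ratio then tends to one, the threshold tends to $2\pi/\sqrt3$ and the period to $3\delta$. The diffusion approximation gives $3.31$ and $3.15\,\delta$.

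## 1 Introduction

Cortical and hippocampal circuits produce fast rhythms while many of their cells fire rarely and irregularly (Buzsáki and Wang 2012). The standard explanation is due to Brunel and Hakim (1999), hereafter BH. In a sparse network of inhibitory integrate-and-fire (IF) neurons, delayed feedback destabilizes the asynchronous state, and the population oscillates with a period of a few synaptic delays.

That analysis rests on two approximations. Spike trains are taken to be Poisson, and their sum is replaced by Gaussian white noise. The second approximation is doubtful at the transition itself. On the instability line found by BH for short delays, the number of inhibitory spikes received per cycle stays bounded, unless recurrent inputs contribute a vanishing share of the variance. A single PSP is then as large as the layer below threshold in which the oscillation takes place.

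Finite PSPs have been studied under the assumption of Poisson input, both for single neurons (Richardson and Swarbrick 2010, Helias et al 2010) and for quadratic IF networks, whose phase diagram they change (Goldobin et al 2024). Rigorous work has mostly concerned mean-field equations with weak synapses. It includes their derivation (Delarue et al 2015, Jabin and Zhou 2023), stability criteria (Cáceres et al 2025), oscillations in a reduced model or at large delay (Ikeda et al 2022, Rieutord and Salort 2026), and a Hopf bifurcation for neurons with a firing intensity (Cormier et al 2021). The Poisson hypothesis has been justified in replica limits, where spikes are routed at random (Baccelli and Taillefumier 2019, Avitabile and Davydov 2025). We know of no proof that the BH network itself oscillates, or that its spike trains are Poisson.

Our aim is to determine, without either approximation:

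- i) which equation governs the global activity;
- ii) when this activity oscillates, and with what period and amplitude.

We work in a limit where every spike is a large deviation of the input. We first derive a closed equation for the activity, valid for all time, and show that spike trains become Poisson (Theorem 1). Stability is decided by one random variable, the time between a neuron's coming within one inhibitory PSP of threshold and its spike (Theorem 2). For equal PSP sizes and strong drive we obtain the exact instability line (Theorem 3), and prove that just above it the network oscillates forever (Theorem 4). We then treat finite networks (Theorem 5) and parameters far from the line (Theorem 6). The longer proofs are given in appendices.

## 2 Description of the network

There are $N$ neurons. Each draws $C$ presynaptic neurons once and for all, uniformly and with replacement. Its potential $V$ decays to $0$ with time constant $\tau$. It jumps by $J_{ext}$ at the points of an independent Poisson process of rate $C_{ext}\nu_{ext}$, and by $-J$ a time $\delta$ after each presynaptic spike. On reaching $\theta\ge0$, the neuron fires and is reset to $V_r$.

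We measure time in units of $\delta$ and set
$$X=\frac{\theta-V}{J},\quad \epsilon=\frac\delta\tau,\quad a=C_{ext}\nu_{ext}\delta,\quad \kappa=\frac{J_{ext}}J,\quad \vartheta_\epsilon=\frac{\epsilon\theta}{J},\quad h=\frac{\theta-V_r}{J}.$$
If $S^e$ and $S^i$ count the excitatory and inhibitory inputs, then
$$dX=(\vartheta_\epsilon-\epsilon X)\,dt-\kappa\,dS^e+dS^i .\tag{1}$$
A spike occurs when an excitatory input finds $X\le\kappa$, and $X$ is then reset to $h$.

**The low-rate limit.** Fix $a,\kappa,b>0$ and $\vartheta\ge0$ with $\vartheta+b>\kappa a$. The number $b$ will be the mean number of inhibitory inputs per delay, and the inequality says that the mean input is subthreshold. Let $q$ be the positive zero of the convex function $\psi$ below, and put
$$\psi(p)=a(e^{\kappa p}-1)+b(e^{-p}-1)-\vartheta p,\qquad \Phi=-\int_0^q\frac{\psi(p)}p\,dp,\qquad \rho=e^{-q},\qquad\beta=1-\rho .\tag{2}$$
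Throughout the paper we assume
$$\epsilon\to0,\qquad \vartheta_\epsilon\to\vartheta,\qquad \epsilon^{-1/3}\le h\le\epsilon^{-2},\qquad \epsilon\log C\to\Phi .\tag{3}$$
Since $\Phi$ increases strictly with $b$, the in-degree determines $b$. This regime arises when $J$, $J_{ext}$ and $\delta$ tend to zero in proportion, while $\tau,\theta,V_r$ and the mean excitatory and inhibitory currents stay fixed.

Given a function $u\ge0$, a time $t$ and independent unit Poisson processes $\mathcal P,\mathcal P'$, define
$$Y_s=x-\vartheta s+\kappa\,\mathcal P(ae^{\kappa q}s)-\mathcal P'\Big(\rho b\int_0^su(t-1-y)\,dy\Big),\tag{4}$$
$$\Pi_t[u]=\int_0^\kappa e^{qx}\Pr(Y_s>0\text{ for all }s\ge0)\,dx .\tag{5}$$
For $u\equiv1$, $Y$ has drift $\psi'(q)>0$, and (5) is a constant $\bar\Pi>0$.

The stationary rate will be $\nu_0=b_\epsilon/(C\delta)$, where $b_\epsilon$ solves the Kramers-type relation
$$b_\epsilon=Ca\bar\Pi g,\qquad g=e^{-\Phi/\epsilon}\sqrt{\frac{\epsilon q}{2\pi\psi'(q)}}.\tag{6}$$
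Here $g$ is evaluated at $(b_\epsilon,\vartheta_\epsilon)$. By (3) and the intermediate value theorem, there is a solution with $b_\epsilon\to b$.

**Initial state.** A *preparation* is a function $u_0\ge0$ on $(-\infty,0)$ with $u_0-1\in L^1\cap L^\infty$. It is *small* if $u_0-1$ is small in this space. The potentials start from $V_r$ at time $-\epsilon^{-4}$. Until time $0$, each neuron transmits an independent Poisson train of rate $\nu_0u_0(t)$ in place of its own spikes. At time $0$ the loop is closed.

**The infinite network.** Because of the delay, a neuron's train up to a given time depends only on a neighbourhood of bounded depth. As $N\to\infty$ at fixed $C$, the neighbourhoods of two given neurons are disjoint trees with probability tending to one (compare Lacker et al 2023). Spike counts are bounded by excitatory counts. The population activity therefore converges in probability to the firing rate of the root of a $C$-ary tree. We write this rate as $\nu_0u_\epsilon(t)$, with $u_\epsilon=u_0$ for $t<0$.

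On the tree, a neuron receives $C$ independent copies of its own train. These trains are not Poisson. Except in Section 3.4, we let $N\to\infty$ first.

## 3 An analysis of the network dynamics

We begin with the idea behind the result. A neuron reaches threshold through a rare excess of excitation and lack of inhibition. Without a threshold, the density of $X$ near $0$ would be proportional to $e^{qx}$. Each extra inhibitory spike multiplies this density by $\rho$, so an extra Poisson number of them, with mean $R$, multiplies it by $e^{-\beta R}$. Traced backward in time, the trajectory of such a neuron is the process (4). The neuron can fire now only if it has not just fired, which gives the factor (5).

### 3.1 Dynamics of the global activity

This argument leads to
$$\dot R(t)=b\,(u(t)-1),\qquad u(t)=e^{-\beta R(t-1)}\,\Pi_t[u]/\bar\Pi .\tag{7}$$
For $t<0$ we set $u=u_0$ and $R(t)=b\int_{-\infty}^t(u_0-1)$. Equation (7) is then solved uniquely, one unit interval at a time. Its stationary state is $u=1$, $R=0$.

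We shall use two properties of $\Pi$. First, if $|\int_s^{s'}(u-1)|\le K+\eta(s'-s)$ with $\eta$ small, Chernoff's bound gives
$$\Pr(Y_y\le2\text{ for some }y\ge s)\le K'e^{-cs}.\tag{8}$$
Within such a class, $\Pi_t[u]$ is therefore continuous under locally uniform convergence of the primitive of $u$.

Second, with $c_0=\bar\Pi^{-1}\int_0^\kappa e^{qx}dx$, solutions of (7) satisfy
$$\exp\Big(-R(t-1)+\rho\inf_{s\le t-1}R(s)\Big)\le u(t)\le c_0e^{-\beta R(t-1)}.\tag{9}$$
For the lower bound, let $m=R(t-1)-\inf_{s\le t-1} R(s)$. The argument of $\mathcal P'$ in (4) is at most $\rho(bs+m)$, and $\mathcal P'(\rho m)=0$ with probability $e^{-\rho m}$. Hence $\Pi_t[u]\ge e^{-\rho m}\bar\Pi$.

**Theorem 1.** *Assume (3) and fix any preparation. There are functions $R_\epsilon$, bounded uniformly in $\epsilon$ and $t$, such that, uniformly in $t\ge0$,*
$$\dot R_\epsilon=b(u_\epsilon-1)+o(1),\qquad u_\epsilon(t)=e^{-\beta R_\epsilon(t-1)}\,\Pi_t[u_\epsilon]/\bar\Pi+o(1).\tag{10}$$
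*The activity $u_\epsilon$ converges to the solution of (7), uniformly on bounded intervals. If $t_\epsilon\to\infty$ at any speed, the functions $(R_\epsilon,u_\epsilon)(t_\epsilon+\cdot)$ converge locally uniformly along subsequences, and every limit is a bounded solution of (7) on $\mathbb R$.*

*In time units of $1/\nu_0$, the spike train of a neuron converges in law to a Poisson process of unit rate.*

The proof is in Appendix A.

### 3.2 Linear stability of the stationary state

We say that the network *relaxes* if $u_\epsilon(t_\epsilon)\to1$ whenever $t_\epsilon\to\infty$. The stationary state is *stable* if the network relaxes from all sufficiently small preparations. It is *unstable* if, for some $\eta>0$, there are arbitrarily small preparations with $\liminf_{\epsilon\to0}\sup_t|u_\epsilon-1|>\eta$.

Take $u\equiv1$ in (4), give $x\in(0,\kappa)$ the weight $e^{qx}$, and condition on $Y$ staying positive. Let $\Lambda=\sup\{s:Y_s\le1\}$, with $\Lambda=0$ if the set is empty. In forward time, $\Lambda$ runs from the moment a neuron comes within $J$ of threshold to its spike.

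**Theorem 2.** *Assume (3). The stationary state is stable if*
$$\lambda+be^{-\lambda}\big(1-w(\lambda)\big)=0,\qquad w(\lambda)=\rho\,\mathbb Ee^{-\lambda\Lambda},\tag{11}$$
*has no root with $\mathrm{Re}\,\lambda\ge0$. This is always the case when $b\le1/2$. It is unstable if (11) has a root with $\mathrm{Re}\,\lambda>0$.*

The proof is in Appendix B.

Now let $\kappa=1$ and $\vartheta=0$. This means that $J_{ext}=J$ and that $\theta$ is small compared with the mean external input. Then $\rho=a/b$ is the ratio of excitation to inhibition.

**Theorem 3.** *Assume (3) with $\kappa=1$, $\vartheta=0$, and put*
$$\omega_c=\arccos(-\rho/2),\qquad b_c=\omega_c\tan\frac{\omega_c}2=\omega_c\sqrt{\frac{2+\rho}{2-\rho}}.\tag{12}$$
*The stationary state is stable for $b<b_c$ and unstable for $b>b_c$.*

*Proof.* The process $\lceil Y\rceil$ is a simple random walk started at $1$, with upward rate $b$ and downward rate $a$. The densities of $\Lambda$ and of the hitting time of $0$ are both proportional to the probability of being at $1$ without having visited $0$. The hitting time is finite with probability $\rho$, so $w$ is its Laplace transform. Thus $w$ and $v=\rho/w$ are the smaller and larger roots of
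$$v+\rho/v=1+\rho+\lambda/b.\tag{13}$$
This relation can be written $\lambda=b(1-w)(v-1)$, so (11) is equivalent to $v=1-e^{-\lambda}$.

Zero is not a root of (11). At a root $\lambda=i\omega$ with $\omega>0$, we have $1/v=\frac12-\frac i2\cot\frac\omega2$. The real and imaginary parts of (13) become
$$\cos\omega=-\rho/2,\qquad b=\omega\tan(\omega/2).$$
Conversely, these conditions give $|1-e^{-i\omega}|^2=2+\rho$, so $1-e^{-i\omega}$ is the larger root of (13). Imaginary roots therefore occur exactly for $\omega=\omega_c+2\pi k$, $k\ge0$, and first at $b=b_c$.

Write (11) as $1+\chi=0$, with $\chi=be^{-\lambda}(1-w)/\lambda$. At an imaginary root, $w'=w/(b(w-v))$ and $v^2=-(2+\rho)e^{-i\omega}$. At fixed $\rho$, $e^\lambda\chi$ depends only on $\lambda/b$. These facts give
$$\gamma:=\partial_\lambda\chi=1+\frac{\zeta}{i\omega},\qquad b\,\partial_b\chi=-\zeta,\qquad \zeta=1-\frac{\rho}{2+\rho+\rho e^{i\omega}}.\tag{14}$$
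Here $0<\mathrm{Re}\,\zeta<1$ and $\mathrm{Im}\,\zeta>0$. The root is simple, and $b\,d\lambda/db=(1/\zeta+1/i\omega)^{-1}$ has positive real part. Every crossing is thus to the right.

Roots with $\mathrm{Re}\,\lambda\ge0$ satisfy $|\lambda|\le2b$, and there are none for $b\le1/2$. Theorem 2 now gives the result. ∎

### 3.3 Weakly non-linear analysis

**Theorem 4.** *Assume (3) with $\kappa=1$, $\vartheta=0$. For every $\rho\in(0,1)$ the bifurcation at $b_c$ is supercritical. For $b-b_c>0$ small enough, (7) has a stable periodic solution*
$$u^*(t)=1+2A\cos\omega t+O(A^2),\qquad \omega=\omega_c+O(A^2),\qquad A^2\sim\frac{\mathrm{Re}(\zeta/\gamma)}{\mathrm{Re}(\ell/\gamma)}\,\frac{b-b_c}{b_c},\tag{15}$$
*where $\ell$ is given by (23). For all sufficiently small preparations outside a submanifold of codimension two, and for every $t_\epsilon\to\infty$, $u_\epsilon(t_\epsilon+\cdot)$ approaches the set of translates of $u^*$, uniformly on bounded intervals.*

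The proof is in Appendix C. Together, Theorems 1 and 4 establish the phenomenon described by BH. The population oscillates forever, with a period between $3\delta$ and $4\delta$ at onset. Interspike intervals are asymptotically exponential, with the far larger mean $C\delta/b$.

### 3.4 Networks of finite size

**Theorem 5.** *Assume (3), fix a preparation, and let $N\ge C\epsilon^{-2}$ and $T=\exp(\epsilon^{-1/4})$. With probability tending to one over the connections and inputs, there are uniformly bounded random functions $u_\epsilon,R_\epsilon$ that satisfy (10) on $[0,T]$ and describe the actual activity. Namely, uniformly over intervals $\mathcal I\subset[0,T]$ of length at most one, the network emits*
$$\frac{Nb}{C}\Big(\int_{\mathcal I}u_\epsilon+o(1)\Big)$$
*spikes in $\mathcal I$. The conclusions of Theorems 2–4 and 6 hold for these functions, in probability, at times up to $T/2$.*

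The proof is in Appendix D.

### 3.5 Comparison with the diffusion approximation

BH use two parameters. The first, $G$, is the mean inhibition divided by the input fluctuation $\sigma$. The second, $H$, is the recurrent share of $\sigma^2$. In our notation $H=b/(b+\kappa^2a)$ and $\epsilon G^2=bH$. Their short-delay instability line is
$$bH=\omega\sin^2\omega,\qquad H=\sin\omega+\cos\omega .$$
It is derived with the mean input at a distance of order $\sigma$ from threshold. For $\kappa=1$ and $\vartheta=0$, this corresponds to the end $\rho\to1$ of the line (12), where $H\to1/2$.

| | critical $C\nu_0\delta$ | period at onset |
|---|---|---|
| diffusion formula, $H=1/2$ | $3.314$ | $3.150\,\delta$ |
| spiking network, $\rho\to1$ | $2\pi/\sqrt3\simeq3.628$ | $3\,\delta$ |

For $b=3.5$ and $\rho$ close to one, the spiking network is stable although the diffusion formula predicts an oscillation. Reducing $J$ does not remove the discrepancy, because $J/(\sigma\sqrt\epsilon)=(a+b)^{-1/2}$ remains of order one at the transition. Note that we let $\rho\to1$ after $\epsilon\to0$.

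At the other end, $\rho\to0$, (7) becomes the equation $\dot u=bu(1-u(t-1))$ of Wright (1955). Formula (12) gives its threshold $\pi/2$ and its period $4$.

## 4 Extensions

Far from the instability line, the dynamics can be controlled at large amplitude, for arbitrary $\kappa$ and $\vartheta$. Increasing $b$ at fixed $a/b$, $\vartheta/b$ and $\kappa$ amounts to lengthening the delay alone.

**Theorem 6.** *Assume (3).*

*(a) If $b\le1/e$, the network relaxes from every preparation.*

*(b) Fix $a/b$, $\vartheta/b$ and $\kappa$, and let $b$ be large enough. Take a preparation with $u_0\ge1$ and $\int(u_0-1)$ large enough. Then there is $T_1$ such that, for all small $\epsilon$, $u_\epsilon$ falls below $1/2$ and exceeds $2$ in every interval of length $T_1$ in $[0,\infty)$.*

The proof is in Appendix E.

## 5 Conclusion

In the low-rate limit, the BH network reduces exactly to (7). The Poisson hypothesis is correct there. For equal PSP sizes and strong drive, so is the picture of a supercritical Hopf bifurcation with a period set by the delay. The threshold and the period, however, depend on the discreteness of the PSPs.

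The results have three limitations. The in-degree is exponentially large in $\tau/\delta$, so the regime where $\nu_0\tau$ stays of order one is not covered. The closed-form line and supercriticality are proved only for $\kappa=1$, $\vartheta=0$. Finally, we control the waveform over long times but not its phase, so we do not obtain the coherence time of a finite network.

## Appendix

## A Derivation of the rate equation

In Appendices A and D, $b,\vartheta,q,\beta,\Phi$ take their $\epsilon$-dependent values from (6). Constants $K,c>0$ may depend on a bound $B$ introduced below, but not on time. We put $W=\epsilon^{-3}$ and $\Delta=\exp(-c\epsilon^{-1/3})$. A probability is *negligible* if it is $O(\exp(-\epsilon^{-2}/2))$. Since $g\asymp1/C$, this is smaller than any power of $g$.

### A.1 The filtered activity

With $F(y)=1-\exp(-qe^{-y})$, define
$$R_\epsilon(t)=\frac b\beta\int_0^\infty(u_\epsilon(t-s)-1)F(\epsilon s)\,ds .$$
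On $t\le0$, $R_\epsilon\to R$ uniformly. The function $f=-F'/\beta$ is a probability density, and
$$\dot R_\epsilon=b(u_\epsilon-1)-\epsilon b\int_0^\infty(u_\epsilon(t-s)-1)f(\epsilon s)\,ds .$$

The Laplace transform $(1+\lambda)\hat F/\beta=1-\hat f+\hat F/\beta$ has no zero in $\mathrm{Re}\,\lambda\ge0$, because $\hat F/\beta=(1-\hat f)/\lambda$. By the Paley–Wiener theorem (Gripenberg et al 1990, Chapter 2), its reciprocal is the transform of a finite measure on $[0,\infty)$. So is $(1+\lambda)\hat f$. Hence $f=m*F/\beta$ for a finite measure $m$, and the last term above equals $\epsilon\int R_\epsilon(t-y/\epsilon)\,m(dy)$.

Consequently, as long as $u_\epsilon\le B$ and $|R_\epsilon|\le B$,
$$\dot R_\epsilon=b(u_\epsilon-1)+O(\epsilon),\qquad\Big|\int_s^{s'}(u_\epsilon-1)\Big|\le K(1+\epsilon(s'-s)).\tag{16}$$

### A.2 Poisson input

Suppose these bounds hold up to time $t-1$. Let $\mu$ be a measure such that
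$$\Big|\mu(s,s']-b\int_s^{s'}u_\epsilon(y-1)\,dy\Big|\le K\epsilon^{1/4}(1+\epsilon(s'-s)),\qquad s<s'\le t.\tag{17}$$
The potential without threshold, with memory truncated at $W$, is
$$Z_s=\vartheta/\epsilon+\int_{(s-W,s]}e^{-\epsilon(s-y)}(dS^i_y-\kappa\,dS^e_y).$$
Let $\Pi^M_t$ denote (5) with positivity required only for $s\le M$.

**Lemma 1.** *Let $S^i$ be Poisson with mean measure $\mu$, and let $z_0=\kappa+1$.*

1. *For $z\ge-\epsilon^{-1/3}$, $\Pr(Z_t\le z)\le Kge^{qz}$.*
2. *For fixed $M$, $\Pr(Z_t\le\kappa\pm\epsilon,\ Z>\mp\epsilon\text{ on }[t-M,t])=g\big(e^{-\beta R_\epsilon(t-1)}\Pi^M_t[u_\epsilon]+o(1)\big)$.*
3. *The probability that $Z_t\le z_0$ and $Z\le z_0$ somewhere in $[t-\epsilon^{-2/3},t-M]$ is at most $Kge^{-cM}$.*
4. *For a unit interval $\mathcal I$ ending before $t-\epsilon^{-2/3}$, the probability that $Z_t\le z_0$ and $Z\le z_0$ somewhere in $\mathcal I$ is at most $g\Delta$.*

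*Proof.* We use exponential tilting, as in Bahadur and Ranga Rao (1960). Inputs older than $W$ change $Z$ by at most $\epsilon$ outside a negligible event, and the argument is insensitive to such shifts. We may therefore take $W=\infty$.

The Laplace functional of a Poisson process, together with (17) and an integration by parts, gives
$$\mathbb Ee^{-qZ_t}=\exp\big(-\Phi/\epsilon-\beta R_\epsilon(t-1)+o(1)\big).$$
Let $\tilde{\mathbb E}$ refer to the law tilted by $e^{-qZ_t}$. Then $\Pr(\mathcal A)=\mathbb Ee^{-qZ_t}\,\tilde{\mathbb E}[e^{qZ_t};\mathcal A]$. Under the tilted law, the inputs are independent Poisson processes. At age $s$ their intensities are multiplied by $e^{\kappa p}$ and $e^{-p}$, where $p=qe^{-\epsilon s}$. By (16) and (17),
$$\tilde{\mathbb E}Z_{t-s}=-\frac{\psi(p)}{\epsilon p}+O(1)\ge c\min(s,1/\epsilon)-K,\qquad \widetilde{\mathrm{Var}}\,Z_t=\frac{\psi'(q)}{q\epsilon}+O(1).$$

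Write $Z_t=e^{-\epsilon s}Z_{t-s}+D(s)$. The first term is independent of $D$ on $[0,s]$. For $s\le\epsilon^{-2/3}$, the excitatory inputs of age between $1/\epsilon$ and $2/\epsilon$ bound its characteristic function by
$$\exp\Big(-\frac a\epsilon\int_1^2(1-\cos(\xi\kappa e^{-y}))\,dy\Big)\le\exp(-c\min(\xi^2,1)/\epsilon).$$
By Esseen's concentration inequality, its law gives mass at most $K\sqrt\epsilon$ to every unit interval. Taking $s=0$ proves 1.

Now take $s=M$. The first term has bounded mean and, multiplied by $\sqrt\epsilon$, is asymptotically normal. The bound on its characteristic function permits dominated convergence in the Fourier inversion formula, for test functions with compactly supported transform. Its law, divided by $\sqrt{\epsilon q/2\pi\psi'(q)}$, therefore converges vaguely to Lebesgue measure (Breiman 1968, Chapter 10). Along any subsequence on which $\int_0^su_\epsilon(t-1-y)dy$ converges, $-D$ converges in law on $[0,M]$ to the corresponding process $Y-x$. Conditioning on $D$ and integrating over $x=Z_t$ proves 2.

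In 3, the event implies $Z_t\le z_0+\min(0,D^*)$, where $D^*$ is the supremum of $D$ on $[M,\epsilon^{-2/3}]$. Its probability is thus at most $Kg\,\tilde{\mathbb E}e^{q\min(0,D^*)}$. On that interval $D$ has independent increments, mean at most $K-cs$ and variance $O(s)$. Bernstein's maximal inequality proves 3.

In 4, at the left end of $\mathcal I$, $Z$ has tilted mean at least $c\epsilon^{-2/3}$ and variance $O(1/\epsilon)$. Bernstein's inequality, with a Poisson tail bound for $S^e(\mathcal I)$, bounds the tilted probability of the event by $\Delta$. ∎

### A.3 Sums of sparse trains

Call an event *decreasing* if it persists when inhibitory inputs are removed. For such events, the Poisson approximation holds with small relative error, however rare they are.

**Lemma 2.** *Let $S^i$, restricted to a set $\mathcal W$, be the sum of $C$ independent copies of a train $\xi$, independent of $S^e$. Suppose that $C\,\mathbb E|\xi|\le C^{1/4}$ and $\eta=C\,\mathbb E[|\xi|;|\xi|\ge2]\to0$. Then every decreasing event that involves $S^i$ only on $\mathcal W$ has $1+o(1)$ times the probability it has for Poisson input with mean measure $\mu_1=C\,\mathbb E[\xi;|\xi|=1]$.*

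*Proof.* Let $m_1$ be the mass of $\mu_1$. Let $p_k$ be the probability of the event when the input consists of $k$ independent points of law $\mu_1/m_1$. It is nonincreasing in $k$.

Deleting the trains with several points gives an upper bound, and requiring that there be none gives a lower bound. Both bounds have the form
$$\sum_k\binom Ck\Big(\frac{m_1}C\Big)^k\Big(1-\frac{m'}C\Big)^{C-k}p_k,\qquad m_1\le m'\le m_1+\eta .$$
For $k\le C^{1/3}$, the weights are uniformly $(1+o(1))e^{-m_1}m_1^k/k!$. Larger $k$ carry total weight $o(1)$, here and under the Poisson law. Since $p_k$ is nonincreasing, their relative contribution is $o(1)$. ∎

**Lemma 3.** *Let a neuron receive $C$ independent copies of a train $\xi$, with total mean measure satisfying (17). Suppose that on every union of at most $\epsilon^{-4}$ unit intervals before $t\ge0$,*
$$C\,\mathbb E[|\xi|;|\xi|\ge2]\le\epsilon .\tag{18}$$
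*If $t$ is not an atom of $\mu$, then*
$$\Pr(X_{t}\le\kappa)=g\big(e^{-\beta R_\epsilon(t-1)}\Pi_t[u_\epsilon]+o(1)\big).\tag{19}$$
*Moreover, for every interval $\mathcal I\subset[-2W,t)$ of length at most one,*
$$\Pr(X_{t}\le\kappa,\text{ the neuron fires in }\mathcal I)\le g\Delta .\tag{20}$$

*Proof.* By Lemma 2, we may use Lemma 1 for decreasing events. Indeed, replacing $\mu$ by $\mu_1$ on the relevant set preserves (17).

Integrating (1) over $(s-W,s]$ gives
$$X_s=Z_s+O_s+\sum_{\text{spikes }y\in(s-W,s]}h_ye^{-\epsilon(s-y)},\qquad h_y\ge h,\qquad O_s=e^{-\epsilon W}(X_{s-W}-\vartheta/\epsilon).\tag{21}$$
We have $0<X_s\le h+\vartheta/\epsilon+\int_{y\le s} e^{-\epsilon(s-y)}dS^i_y$. By Markov's inequality, $|O_s|\le\epsilon$ on all the intervals involved, outside a negligible event.

A spike at $s$ thus forces $Z_s\le\epsilon$, and $X_t\le\kappa$ forces $Z_t\le\kappa+\epsilon$. If both occur and $t-s\le\epsilon^{-2/3}+1$, then $Z_t\le-\epsilon^{-1/3}/2$. Parts 1 and 4 of Lemma 1 give (20).

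By (20), it suffices for (19) to consider the event $\mathcal B_t$ that $X_t\le\kappa$ with no spike in $[t-2W,t)$. Let $\mathcal A^\pm$ be the events in part 2 of Lemma 1. Then (21) gives
$$\mathcal A^-\setminus\{Z_t\le\kappa,\ Z\le\epsilon\text{ somewhere in }[t-2W,t-M]\}\ \subset\ \mathcal B_t\ \subset\ \mathcal A^+ .\tag{22}$$
Each of $\mathcal A^\pm$ is a difference of two decreasing events of probability $O(g)$, so part 2 applies. The removed event has probability at most $Kg(e^{-cM}+W\Delta)$. Let $\epsilon\to0$ and then $M\to\infty$, using (8). ∎

### A.4 Induction in time

Define
$$L=\max\Big(\frac{b+2}\beta,\ 1-\inf_{t\le0}R\Big),\qquad U=\max(c_0e^{\beta L}+1,\ \sup u_0),\qquad R_1=\frac{\log 3c_0}\beta,$$
and $L'=\max(R_1,\sup_{t\le0}R)+bU+2$. We show by induction on the integer $n\ge0$ that, at times $t<n$:

- $-L<R_\epsilon<L'$ and $u_\epsilon\le U$;
- transmitted spikes with a predecessor in any given unit interval have intensity at most $\epsilon^{10}/C$.

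Both statements hold for $n=0$. Assume them for $n$. If $|\xi|\ge2$, at least half of its points have a predecessor. So the left side of (18) is at most $2\epsilon^{-8}\epsilon^{10}$, and Lemma 3 applies for $t<n+1$.

The firing rate is $a\Pr(X_t\le\kappa)$. Hence (19) and (6) give the second equation of (10), and $u_\epsilon\le U$. The bound on predecessors follows from (20). Predecessors in the preparation train are independent of the neuron's own spikes, and contribute only $O(C^{-2})$.

Since $\dot R_\epsilon$ is bounded, (16) extends to time $n+1$. The proof of (9) then applies, with errors $o(1)$. Suppose $R_\epsilon$ first reaches $-L$ at some time $\le n+1$. At times $t$ just before, $R_\epsilon(t-1)\le-L+b+1$, so
$$u_\epsilon(t)\ge e^{\beta L-b-1}-o(1)>2 .$$
Then $R_\epsilon$ is increasing, a contradiction. Similarly, just before $R_\epsilon$ first reaches $L'$ we would have $R_\epsilon(t-1)\ge R_1$, hence $u_\epsilon(t)<1/2$, again a contradiction.

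This completes the induction, and none of the errors depends on $n$. The convergence statements follow from the Arzelà–Ascoli theorem for $R_\epsilon$ and the continuity of $\Pi$.

### A.5 Individual spike trains

Consider a time interval of length $O(C)$. By (20), the expected number of spikes with a predecessor within $2W$ tends to zero. We discard them.

By the Mecke formula (Last and Penrose 2017), the remaining spikes have $k$-point density $a^k\Pr(\bigcap_j\mathcal B_{t_j})$. Here excitatory inputs are added at the times $t_j$, and each event refers to the instant before its input. The density vanishes unless all gaps are at least $2W$. It is then $O(g^k)$, by (21), Lemma 2 and part 1 of Lemma 1.

If all gaps exceed $3W$, the bounds (22) involve disjoint stretches of input. Products of their indicators are linear combinations of indicators of decreasing events of probability $O(g^k)$. By Lemma 2 these probabilities factorize asymptotically, so the density is
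$$\prod_j(bu_\epsilon(t_j)/C)+o(C^{-k}).$$
By (16), $u_\epsilon$ averages to $1+o(1)$ on the scale $C$. All rescaled factorial moment measures therefore converge to those of a unit Poisson process. This proves Theorem 1. ∎

## B Linear stability

Put $n=u-1$. An extra downward jump at time $s$ kills a surviving path $Y$ exactly when $\Lambda>s$, up to a null set. The perturbation formula for Poisson processes (Last and Penrose 2017, Chapter 19) gives
$$\Pi_t[1+n]/\bar\Pi=1-\rho b\int_0^\infty\Pr(\Lambda>s)\,n(t-1-s)\,ds+O\big(\sup_{y\le t-1}|n(y)|^2\big).$$
Indeed, the second difference for extra jumps at $s<s'$ vanishes unless $Y\le2$ at some time after $s'$, so it is integrable by (8). For the same reason, the remainder has Lipschitz constant $O(\sup|n|)$.

Since $bn=\dot R$, equation (7) becomes
$$\dot R(t)=-b\big[R(t-1)-\rho\,\mathbb ER(t-1-\Lambda)\big]+\text{a quadratic remainder}.$$
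Its characteristic equation is (11). Let $\Gamma$ be the fundamental solution of the linear part. It is integrable if (11) has no root in $\mathrm{Re}\,\lambda\ge0$ (Gripenberg et al 1990, Chapter 3).

In that case, let $\eta_t=\sup_{s\le t}(|R_\epsilon|+|u_\epsilon-1|)$. Convolution with $\Gamma$ and (10) give, while $\eta_t$ is small,
$$\eta_{t+1}\le K\big(\|u_0-1\|+\eta_t^2+o(1)\big).$$
For a small preparation, $\eta_t$ therefore stays small forever. Any limit on $\mathbb R$ provided by Theorem 1 has a small norm $\eta$ satisfying $\eta\le K\eta^2$, so it is stationary.

Suppose instead that the largest real part of a root is $\alpha>0$, attained at $\lambda_1$. Then $\Gamma(t)=O(e^{5\alpha t/4})$. On $t\le0$, solve
$$R=\eta\,\mathrm{Re}\,e^{\lambda_1t}+\Gamma*(\text{remainder})$$
for small $\eta$. This is a contraction for the second term and its derivative, in the supremum norm with weight $e^{-3\alpha t/2}$. We obtain a nonstationary solution that decays exponentially at $-\infty$. Its translates supply arbitrarily small preparations that grow to a fixed size, and Theorem 1 transfers this to the network.

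Finally, let $b\le1/2$, and let $\lambda=\alpha+i\omega$ be a root with $\alpha\ge0$. Then $|b+\lambda e^\lambda|=b|w|<b$. This gives $|\lambda|<1$ and $\mathrm{Re}(\lambda e^\lambda)<-|\lambda|^2e^{2\alpha}$. But
$$\mathrm{Re}(\lambda e^\lambda)=e^\alpha(\alpha\cos\omega-\omega\sin\omega)\ge-e^\alpha\omega^2,$$
a contradiction. ∎

## C Weakly non-linear analysis

### C.1 Reduction to the Hopf theorem

Let $P_j(t)$ be the survival probability of $\lceil Y\rceil$ started at $j$, with $P_0=0$. With $y(t)=R(t-1)$, equation (7) reads
$$\dot y=b(u(t-1)-1),\qquad \dot P_j=b(P_{j+1}-P_j)+au(t-1)(P_{j-1}-P_j),\qquad u=e^{-\beta y}P_1/\beta .$$
We measure deviations from $P_j=1-\rho^j$ in the norm $\sup_j\rho^{-j/2}|\cdot|$. This is then a smooth delay equation in a Banach space, with bounded operators.

The operator $b(P_{j+1}-P_j)+a(P_{j-1}-P_j)$ generates a semigroup of norm at most $e^{-(\sqrt b-\sqrt a)^2t}$. The rest of the linearization has finite rank, so the essential growth bound is negative. The resolvent of this operator maps $\rho^j$ to $(\rho^j-w^j)/\lambda$. It follows that the eigenvalues in $\mathrm{Re}\,\lambda\ge0$ are the roots of (11), with the same multiplicities.

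At $b_c$, a simple pair thus crosses the axis transversally, and the rest of the spectrum lies strictly to the left. Under these conditions the centre manifold and Hopf theorems apply (Marsden and McCracken 1976, Magal and Ruan 2009). They give a smooth branch of periodic solutions of small amplitude $A$. If $(b-b_c)/A^2$ has a positive limit, these solutions are exponentially orbitally stable. They then attract all solutions starting near the equilibrium, except those on its stable manifold, which has codimension two.

We compute this limit below. Granting that it is positive, we conclude as follows. The state on $[0,1]$ is a smooth function of a small preparation. Its derivative maps the perturbations $\mathrm{Re}(ze^{\lambda_1t})$, $z\in\mathbb C$, onto the unstable eigenspace. The exceptional preparations therefore form a submanifold of codimension two.

By (10), the variables $(y,P)$ built from $R_\epsilon$ and $u_\epsilon$ satisfy the delay equation with a forcing that is $o(1)$ uniformly in time. For a nonexceptional preparation, they enter a small neighbourhood of the periodic orbit. There the exact flow halves the distance to the orbit in a fixed time. By Gronwall's inequality, the forcing adds only $o(1)$ over that time. Iteration proves the last assertion of Theorem 4.

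### C.2 An exact identity for periodic solutions

The numbers $p_j=\rho^{1-j}e^{-\beta y}P_j/\beta$ satisfy $p_1=u$ and
$$\dot p_j=a(p_{j+1}-p_j)+bu(t-1)(p_{j-1}-p_j).$$
We use the generating-function method for the simple queue (Bailey 1954). Let $u$ have frequency $\omega$. For $k\ge1$ put $w_k=w(ik\omega)$ and $\beta_k=1-w_k$. Since $|w_k|<\rho$, the series $m=\sum_jp_jw_k^j$ converges, and
$$\dot m=\big(ik\omega-\beta_k\dot R(t-1)\big)m-au .$$
Periodicity of $m$ gives
$$\int_0^{2\pi/\omega}u(t)\exp\big(-ik\omega t+\beta_kR(t-1)\big)\,dt=0 .$$

Let $n_k$ be the Fourier coefficients of $u$, with $|n_1|=A$. Those of $R(t-1)$ are $y_k=bn_ke^{-ik\omega}/(ik\omega)$ for $k\ne0$, and the mean of $R$ drops out. To leading order at the bifurcation,
$$\beta_1y_1=-n_1,\qquad\beta_1y_{-1}=e^{2i\omega}\bar n_1,\qquad\beta_1y_2=-\tfrac12e^{-i\omega}n_2 .$$

Put $r=\beta_2/\beta_1$. At second order, the identity for $k=2$ is
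$$n_2+\beta_2y_2+\beta_2y_1n_1+\tfrac12\beta_2^2y_1^2=0,$$
which gives $n_2=Qn_1^2$ with $Q$ as in (23). At third order, the identity for $k=1$ is
$$n_1(1+\chi)+\beta_1(n_2y_{-1}+\bar n_1y_2)+\beta_1^2\big(y_2y_{-1}+n_1y_1y_{-1}+\tfrac12\bar n_1y_1^2\big)+\tfrac12\beta_1^3y_1^2y_{-1}=0 .$$
Hence $1+\chi(i\omega)+\ell A^2=O(A^3)$, where, at $\omega=\omega_c$,
$$\ell=\frac{1-e^{2i\omega}}2+(e^{2i\omega}-\cos\omega)\,Q,\qquad Q=\frac{1-(r-1)^2}{2-re^{-i\omega}}.\tag{23}$$
Expanding $\chi$ by (14), dividing by $\gamma$ and taking real parts gives (15).

As a check, the values $r=\sqrt2$ and $\omega=3\pi/4$ belong to pure diffusion. They give $\ell=[13-5\sqrt2+i(9-5\sqrt2)]/10$, the combination that appears in BH's cubic coefficient for $H=0$.

### C.3 Sign of the cubic term

It remains to show that $\mathrm{Re}(\ell\bar\gamma)>0$. Write $\omega=\pi/2+\phi$, with $0<\phi<\pi/6$. The first term of $\ell$ is $e^{i\phi}\cos\phi$. By (14), $0<\arg\bar\gamma<\arctan(1/\omega)$. Since $\phi+\arctan(1/\omega)$ increases with $\phi$, this term contributes to $\mathrm{Re}(\ell\bar\gamma)/|\gamma|$ at least
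$$\cos\frac\pi6\,\cos\Big(\frac\pi6+\arctan\frac3{2\pi}\Big)>0.48 .$$

For the second term, put $v_k=\rho/w_k$. Subtracting (13) for $k=1$ and $k=2$, and using $|\beta_1|=\omega/b$, gives
$$|r-1|=\rho/|v_1v_2-\rho| .$$
We have $v_1=1+\rho/2+i\sin\omega$. From (13) and $|w_2|\le\rho$,
$$\mathrm{Re}\,v_2\ge1,\qquad\mathrm{Im}\,v_2\ge\frac{2\omega}b=\frac{2\sin\omega}{1+\rho/2}.$$
Thus $\mathrm{Im}(v_1v_2)\ge3\sin\omega>2.5$, and $|r-1|\le0.4\rho$.

Next, $|2-e^{-i\omega}|=\sqrt{5+2\rho}\ge\sqrt5+0.4\rho$, so $|Q|\le(1+0.16\rho)/\sqrt5$. Also
$$|e^{2i\omega}-\cos\omega|^2=1-\rho+\rho^2/4+\rho^3/2\le1-\rho/4 .$$
The second term of $\ell$ therefore has modulus at most $(1-\rho/8)(1+0.16\rho)/\sqrt5<0.47$. This proves Theorem 4. ∎

## D Networks of finite size

Let $\mathcal G_t$ be generated by the labelled trains transmitted up to time $t$. The connections are not observed. Given these trains, a *test neuron* draws $C$ labels and an external input afresh. It receives $C$ independent identically distributed trains. Their total mean measure $\mu$ is $C/N$ times the delayed train of the whole network.

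The pairs (labels, external input) of the $N$ neurons are independent. Because of the delay, the network produces a given history exactly when each neuron, driven by that history, produces its own part of it. By induction over unit intervals, these pairs remain independent given $\mathcal G_t$. The $\mathcal G$-intensity of neuron $j$ is therefore that of the test neuron, conditioned on having had the spikes of $j$ in $[0,t)$.

For $t\ge0$, let $Nbu_\epsilon(t)/C$ be the total intensity of the neurons that have not fired since time $0$. Define $R_\epsilon$ as in A.1. Only spikes transmitted after $-\epsilon^{-4}-1$ matter. Let $t_*$ be the first time at which one of the following conditions fails.

1. In every interval $(s,s']$, the number of preparation spikes and first spikes differs from its compensator by at most $(N/C)\,\epsilon^{1/4}(1+\epsilon(s'-s))$.
2. Neurons that have transmitted more than once account for at most $\epsilon N/C$ spikes.

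Up to $t_*\wedge T$, these conditions give (17) and (18). Since $T\Delta\to0$, Lemma 3 shows that the first-spike density of the test neuron is
$$ag\big(e^{-\beta R_\epsilon(t-1)}\Pi_t[u_\epsilon]+o(1)\big).$$
Its probability of having fired is $O(T/C)$, and so is the fraction of neurons that have fired. The induction of A.4 therefore gives (10) and the same bounds up to $t_*\wedge T$. By (9), the first-spike density is at least $cg$. It remains to show that $t_*>T$ with probability tending to one.

For condition 1, multiply the compensated count by $C/N\le\epsilon^2$. This martingale has jumps at most $\epsilon^2$, and predictable variation $O(\epsilon)$ on each interval of length $1/\epsilon$. By Bernstein's inequality, it moves by more than $\epsilon^{1/4}/4$ on such an interval with probability at most $\exp(-c\epsilon^{-1/2})$. A union bound over the intervals suffices.

For condition 2, consider spikes of the test neuron at $s<y$. With $Z$ computed without the two triggering inputs, (21) forces $Z_s\le z_0$ and $Z_y\le z_0$. If $y-s\le\epsilon^{-2/3}+1$, it also forces $Z_y\le-\epsilon^{-1/3}/2$. By Lemmas 1 and 2, the two-spike density is at most $Kg\Delta$.

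Given a first spike, the integrated intensity of a second is therefore $O(T\Delta)$. The expected number of neurons that fire twice is $O(NT^2\Delta/C)$. Those with a preparation spike and another spike number $O(N\epsilon^{-4}T/C^2)$ on average. Each neuron transmits at most $3aT$ spikes, apart from neurons whose expected total contribution is $O(Ne^{-cT})$. Since $T^3\Delta=o(\epsilon)$, Markov's inequality shows that condition 2 fails with vanishing probability.

The proofs of Theorems 2–4 and 6 use only (10), (16) and the bounds of A.4, so they apply on this event. ∎

## E Weak and strong feedback

### E.1 Proof of Theorem 6(a)

By Theorem 1, it suffices to show that every bounded solution of (7) on $\mathbb R$ has $R\equiv0$.

Let $\Gamma_0$ be the fundamental solution of $\dot\Gamma_0=-b\Gamma_0(t-1)$. It is integrable because $b<\pi/2$. It is also positive. Indeed, $b\le1/e$ allows us to choose $\alpha>0$ with $\alpha=be^\alpha$. Then $z=e^{\alpha t}\Gamma_0$ satisfies $\dot z=\alpha(z(t)-z(t-1))$ and is nondecreasing.

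Let $m=\inf R$. By (9), $\dot R+b(R(t-1)-\rho m)\ge0$. Convolving with $\Gamma_0$ gives $R\ge\rho m$, so $m\ge0$. Consequently $R=\Gamma_0*\varphi$, where $\varphi=\dot R+bR(\cdot-1)$ is bounded and nonnegative.

For the opposite inequality, fix $t_0$ and define
$$\Xi_s=\vartheta(s-t_0)-\kappa\,\mathcal P(a(s-t_0))+\mathcal P'\big(b(s-t_0)+R(s-1)\big),\qquad \mathcal M_R(t)=\frac1q\,\mathbb E\exp\Big(-q\min_{[t_0,t]}\Xi\Big).$$
The minimum changes only at excitatory jumps. Tilting by $e^{-q\Xi_t}$ and reversing time gives
$$\dot{\mathcal M}_R=ae^{-\beta R(t-1)}\Pi_t^{t-t_0}[u].$$
By (8),
$$\mathcal M_R(t)=a\bar\Pi\int_{t_0}^tu+\mathcal E_R ,$$
where $\mathcal E_R$ is bounded. Moreover, $\mathcal E_R-\mathcal E_0\to0$ if $R(t_0+\cdot)\to0$ locally uniformly.

Since $\mathcal P'$ is nondecreasing, $\mathcal M_R(t)\le e^{-\beta m_t}\mathcal M_0(t)$, where $m_t=\inf_{s\le t}R(s)$. Dividing by $t-t_0$ and letting $t_0\to-\infty$ shows that $m_t=0$ for all $t$. So $R(t_n)\to0$ along some sequence $t_n\to-\infty$.

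Since $R=\Gamma_0*\varphi$ with $\Gamma_0>0$, this forces $\varphi\to0$ in $L^1[t_n-M,t_n]$ for every $M$. Hence $R\to0$ uniformly on these intervals. We can therefore let $t_0\to-\infty$ in such a way that $R(t_0+\cdot)\to0$ locally uniformly. The inequality $\mathcal M_R\le\mathcal M_0$ then gives $R(t)\le0$. ∎

### E.2 Proof of Theorem 6(b)

The constants $\rho$, $\bar\Pi$, $R_1$ and $S=2b/(\beta\psi'(q))$ do not depend on $b$. By A.4, $R_\epsilon>-L=-(b+2)/\beta$. Suppose that at some time $t_1\ge0$,
$$R_\epsilon(t_1)\ge R_1+2b(S+1).\tag{24}$$
The preparation ensures this at $t_1=0$.

Let $t_2$ be the next time at which $R_\epsilon=R_1$. On $[t_1+1,t_2+1]$, (9) gives $u_\epsilon<1/2$ and $\dot R_\epsilon\le-b/2$. Thus $t_2-t_1$ is bounded independently of $\epsilon$ and $t_1$. Since $\dot R_\epsilon\ge-2b$, we also have $t_2\ge t_1+S+1$.

Take $t\in[t_2+3/2,t_2+2]$. Then $R_\epsilon(t-1)\le R_1-b/4$. The argument of $\mathcal P'$ in (4) is at most $\rho bs$ for $s\le S$. Afterwards it is at most $\rho((b+o(1))s+R_1+L+1)$.

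So $Y$ lies above the process with $u\equiv1+o(1)$ that receives, at time $S$, an extra Poisson number of downward jumps with mean $\rho b/\beta+O(1)$. Without these jumps, that process stays above $4b/(3\beta)$ from time $S$ on, with probability tending to one as $b\to\infty$. Hence $\Pi_t[u_\epsilon]\ge\bar\Pi/2$ for large $b$ and small $\epsilon$.

It follows that $u_\epsilon\ge\frac13e^{\beta(b/4-R_1)}$ on an interval of length $1/2$. For large $b$ this exceeds $2$ and restores (24) at time $t_2+2$. The cycle repeats forever, with bounded duration. ∎
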